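# The cost of unknown parameters in Kalman smoothing of large dynamic matrix factor models with missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely any estimator can match the known-parameter Kalman smoother in a dynamic matrix factor model with missing data. We consider $T$ observations of a Gaussian $p_1\times p_2$ series with fixed numbers $k_1,k_2$ of pervasive row and column factors, stable autoregressive dynamics, and independent idiosyncratic components with separable variances. Each series is missing on at most a fixed fraction $\eta$ of the dates, in an otherwise arbitrary non-random pattern. Let $k=\max(k_1,k_2)$. For the worst pattern and date, the minimax excess mean squared error for the common component has order: (a) $\min\{1,(p_1+p_2)/T\}$ if $0<\eta<1/(k+1)$; (b) $\min\{1,p_1p_2/T\}$ if $1/(k+1)<\eta<1/2$ and $k_1,k_2\ge2$; (c) one if $\eta>1/2$. The cost of estimating the parameters therefore grows with the dimensions, whereas with complete data it falls. For random-walk factors, $1/(k+1)$ is the threshold for consistent imputation at dates whose observed series load pervasively on all factors.

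## 1 Introduction

Matrix-valued panels of economic indicators are rarely complete, because of publication delays, mixed frequencies and short histories. This is a main reason for giving the factors an explicit law of motion. The Kalman smoother can then combine whatever is observed at a date with information from the other dates.

Barigozzi and Trapin (2025) develop this approach for the dynamic matrix factor model (DMFM)

$$Y_t=RF_tC'+E_t,\qquad F_t=AF_{t-1}B'+U_t,\qquad t=1,\dots,T.\tag{1}$$

Here $Y_t$ is $p_1\times p_2$, the factor matrix $F_t$ is $k_1\times k_2$, and $S_t=RF_tC'$ is the common component. They estimate the parameters by the EM algorithm and the factors by the Kalman smoother. With complete data, their results give the rate $\min(\sqrt{Tp_1},\sqrt{Tp_2},\sqrt{p_1p_2})$ for $S_t$.

They then allow each series to be missing on a fraction $\eta$ of the dates. Combining the rate for the loadings with the rate for known parameters, they state, with the proof omitted, a rate that for fixed $\eta$ equals $\min(\sqrt T,p_1,p_2)$. No rate can hold at a date where nothing is observed. The substantive question is whether estimating the parameters adds only this much to the error of the known-parameter smoother.

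We show that it can add far more, for every estimator, and we find the exact order. The model is the Gaussian DMFM with fixed numbers of pervasive factors, stable dynamics and independent idiosyncratic components. With $k=\max(k_1,k_2)$, the minimax excess mean squared error for the worst pattern and date is as follows.

| Missing fraction | Order of the excess error |
|---|---|
| $0<\eta<1/(k+1)$ | $\min\{1,(p_1+p_2)/T\}$ |
| $1/(k+1)<\eta<1/2$, with $k_1,k_2\ge2$ | $\min\{1,p_1p_2/T\}$ |
| $1/2<\eta<1$ | $1$ |

The first lower bound needs only one block of series to be missing at the last date. The remaining series may load weakly on a factor that is pervasive in the full panel. The known-parameter smoother exploits these small loadings, and learning them costs $(p_1+p_2)/T$.

In the second range the cost is proportional to the number of series, although the model has only $O(p_1+p_2)$ parameters. A single scalar is responsible. Suppose that the rows form $k+1$ groups, one of which is absent at each past date. Then no past cross-section reveals the relative scale of the groups. It must be learned from the second moments of the factors, with error $T^{-1/2}$. That error masks signals which the known-parameter smoother can read down to size $(p_1p_2)^{-1/2}$.

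We also give examples in which the known-parameter smoother is consistent and no estimator is. Finally, for random-walk factors, we show that $1/(k+1)$ is the threshold for consistent imputation even at dates where the observed series load pervasively on all factors.

The lower bounds use i.i.d. standard normal idiosyncratic components. They therefore apply to every approximate factor model that includes this case, and in particular to the EM estimator. The upper bounds are proved only for independent idiosyncratic components with separable variances, which is the case where the quasi-likelihood of Barigozzi and Trapin is the true likelihood.

Section 2 reviews earlier work, and Section 3 defines the risk and our estimator. Section 4 states the assumptions and main results, and Section 5 treats random walks. Appendix A collects notation and standard facts. The proofs are in Appendix B.

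## 2 Related literature

Model (1) combines the matrix factor model of Wang et al. (2019) and Yu et al. (2022) with the matrix autoregression of Chen et al. (2021). For vector series, estimation by the EM algorithm and the Kalman smoother is studied by Doz et al. (2012) and Barigozzi and Luciani (2019). Bańbura and Modugno (2014) adapt it to missing data. Barigozzi et al. (2026) compare factor estimators in complete panels of $N$ series, and argue that the parameters can be treated as known if $\sqrt N/T\to0$. Our results show that incomplete panels can require much longer samples.

Three further lines of work are close to ours. First, Bai and Ng (2021), Xiong and Pelger (2023) and Cen and Lam (2024) impute missing values using static factor models. The last two papers allow the pattern to depend on the loadings, as we do, and recover the factors by a cross-sectional regression at each date. The loading rates used by Barigozzi and Trapin come from Cen and Lam. A recent nowcasting method for matrix data is given in arXiv:2612.45531. Our benchmark remains meaningful when the cross-sectional regression is ill-conditioned, which is when the dynamics matter most.

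Second, lower bounds for static low-rank models with missing entries are obtained by Zhu (2019) under weak factors, by Bordino et al. (2026) under staggered adoption, and in arXiv:2612.17167 for cold-start prediction. Our first example uses the familiar difficulty of learning many small loadings (Onatski, 2012; Giglio et al., 2023). Here the missing block creates the weakness, and all factors are pervasive. We know of no earlier determination of the excess risk over the Kalman smoother in this setting, or of the order $p_1p_2/T$.

Third, Pimentel-Alarcón et al. (2014) identify a generic $k$-dimensional subspace from its projections on sets of $k+1$ coordinates. Tsakiris (2020) formulates matrix completion in Plücker coordinates. Our loading estimator builds on these noiseless ideas, and its error bound requires no genericity.

## 3 Estimation of the common component

**The Kalman smoother.** Put $N=p_1p_2$ and $r=k_1k_2$. In vectorized form, (1) reads

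$$y_t=\Lambda f_t+e_t,\qquad f_t=\Phi f_{t-1}+u_t,$$

with $\Lambda=C\otimes R$ and $\Phi=B\otimes A$. The covariances of $u_t$ and $e_t$ are $\Sigma=Q\otimes P$ and $D=K\otimes H$. We write $\theta=(R,C,\Phi,\Sigma,D)$ and identify $S_t$ with $\Lambda f_t$.

Let $W_t$ be the diagonal zero-one matrix selecting the series observed at date $t$. The data are $\mathcal Y=(W_ty_t)_{t\le T}$. Stack the dates into vectors $y$ and $f$, let $\Omega$ be the inverse covariance of $f$, and put $\mathsf L=\mathbb I_T\otimes\Lambda$ and $\mathsf V=\operatorname{diag}(W_tD^{-1})$. Under Gaussianity, $f$ given $\mathcal Y$ is $\mathcal N(\mu,J^{-1})$, where

$$\mu=J^{-1}\mathsf L'\mathsf Vy,\qquad J=\Omega+\operatorname{diag}(M_1,\dots,M_T),\qquad M_t=\Lambda'W_tD^{-1}\Lambda.\tag{2}$$

The known-parameter smoother is $S_{t|T}=\Lambda\mu_t$. The matrix $M_t$ is the information on $f_t$ in the cross-section observed at date $t$.

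**The excess risk.** Let $\|X\|_N^2=\|X\|_F^2/N$. Since $S_{t|T}$ is a conditional mean, every estimator satisfies

$$\mathbb E\|\widehat S_t-S_t\|_N^2-\mathbb E\|S_{t|T}-S_t\|_N^2=\mathbb E\|\widehat S_t-S_{t|T}\|_N^2.$$

We call this the excess risk. The rest of the section constructs the estimator used for the upper bounds, for $\eta<1/2$ and a given target date $t$.

**Admissible values.** Fix $\rho\in(0,1)$ and $\kappa\ge3(k+1)$. A loading matrix $X$ with $p$ rows is *admissible* if $X'X=p\mathbb I$ and its rows have norm at most $\kappa$. A pair $(\Phi,\Sigma)$, not necessarily of Kronecker form, is admissible if $\|\Phi\|\le\rho$ and $\kappa^{-1}\mathbb I\preceq\Sigma\preceq\kappa\mathbb I$. Such a pair determines the stationary autocovariances $\Gamma_h=\mathbb E[f_sf_{s-h}']$. We put $L_h=\Lambda\Gamma_h\Lambda'$.

**Sample splitting.** Let $q=k+1$ if $\eta<1/(k+1)$, and $q=2$ otherwise. Put $\gamma=1-q\eta$ and $w=\lfloor\gamma T/10\rfloor$. The smoother is run on the window $\mathcal I=\{s:|s-t|\le w\}$. The parameters are estimated on the training dates $\mathcal T=\{s:|s-t|>2w\}$.

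For large $T$, any $q$ series are jointly observed on at least $\gamma T/2$ training dates. The same count holds for two series of which one is lagged by a period.

**Initialization.** For $h=0,1$, let $\widehat G_h$ estimate $\mathbb E[y_sy_{s-h}']$ entry by entry, by averaging the products available in the training sample. Choose admissible $\widetilde R,\widetilde C,\widetilde\Phi,\widetilde\Sigma$ minimizing

$$\|\operatorname{off}(\widehat G_0-L_0)\|_F^2+\|\widehat G_1-L_1\|_F^2,$$

where $\operatorname{off}$ deletes the diagonal. Denote the fitted values by $\widetilde\Lambda$ and $\widetilde L_h$.

Let $\nu_{ij}$ be the idiosyncratic variance of series $(i,j)$. Let $\widetilde\nu_{ij}$ be the corresponding diagonal entry of $\widehat G_0-\widetilde L_0$, truncated to $[\kappa^{-1},\kappa]$. With dots denoting averages, let $\widehat D$ be diagonal with entries $\widetilde\nu_{i\cdot}\widetilde\nu_{\cdot j}/\widetilde\nu_{\cdot\cdot}$.

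**The loadings.** If $\eta\ge1/(k+1)$, set $\widehat\Lambda=\widetilde\Lambda$. Otherwise, take a set $\mathcal K$ of $k_1+1$ rows and a column $j$. Let $Y_{s\mathcal Kj}$ be the vector of these entries of $Y_s$, and let $\mathcal T_{\mathcal Kj}$ be the training dates at which all of them are observed. Define

$$\widehat\Theta_{\mathcal K}=\frac1{p_2}\sum_{j=1}^{p_2}\frac1{|\mathcal T_{\mathcal Kj}|}\sum_{s\in\mathcal T_{\mathcal Kj}}Y_{s\mathcal Kj}Y_{s\mathcal Kj}'-\operatorname{diag}(\widetilde\nu_{i\cdot})_{i\in\mathcal K}.$$

For a $p_1\times k_1$ matrix $X$, let $X_{\mathcal K}$ contain its rows in $\mathcal K$. Define the cofactor vector $z_{\mathcal K}(X)$ by $z_{\mathcal K}(X)'x=\det[x,X_{\mathcal K}]$. Set

$$\widehat R\in\mathop{\arg\min}_{X\text{ admissible}}\ \sum_{\mathcal K}z_{\mathcal K}(X)'\,\widehat\Theta_{\mathcal K}\,z_{\mathcal K}(X).\tag{3}$$

Define $\widehat C$ symmetrically, and put $\widehat\Lambda=\widehat C\otimes\widehat R$. Since $z_{\mathcal K}(R)'R_{\mathcal K}=0$, the factors cancel from (3) at the true loadings, whichever dates are used for each $\mathcal K$.

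**Final estimator.** Choose an admissible $(\widehat\Phi,\widehat\Sigma)$ minimizing $\sum_{h=0,1}\|\widehat\Lambda\Gamma_h\widehat\Lambda'-\widetilde L_h\|_F^2$. Run the smoother on $\mathcal I$ with the estimated parameters, and let $S_t^*$ be the fitted common component.

If it is known that $M_t\succeq m\mathbb I$ for some $m\ge1$, reset $S_t^*$ to zero whenever $\lambda_{\min}(\widehat\Lambda'W_t\widehat\Lambda)<m/(4\kappa)$. The estimator is $\widehat S_t=\pi(S_t^*)$, where $\pi$ is the projection on the ball $\{\|X\|_N\le T\}$.

All minimizations are over compact sets, and we take measurable minimizers. We make no claim about their computational cost.

## 4 Asymptotic results

The numbers $k_1,k_2,\kappa,\rho,\eta$ are fixed and known. Constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on them. All bounds hold once $\min(p_1,p_2,T)$ exceeds such a constant.

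**Assumption 1 (Common component).**

(i) $R$ and $C$ are admissible.

(ii) The $u_t$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\kappa^{-1}\mathbb I\preceq\Sigma\preceq\kappa\mathbb I$.

(iii) $\|\Phi\|\le\rho$ and $\{f_t\}$ is stationary.

**Assumption 2 (Idiosyncratic component).** The $e_t$ are i.i.d. $\mathcal N(0,D)$ and independent of the factors. The matrices $H$ and $K$ are diagonal, and $\kappa^{-1}\mathbb I\preceq D\preceq\kappa\mathbb I$.

**Assumption 3 (Missing data).** The pattern $W=(W_t)$ is non-random, and each series is missing on at most $\eta T$ dates.

For $m\ge0$, define

$$\mathcal E(\eta,m)=\sup_{W,\,t}\ \inf_{\widehat S_t}\ \sup_{\theta:\,M_t\succeq m\mathbb I}\ \mathbb E_\theta\|\widehat S_t-S_{t|T}\|_N^2.$$

Here $W$ satisfies Assumption 3, $\theta$ satisfies Assumptions 1 and 2, and an empty supremum is zero. The choice $m=0$ places no further restriction on the target date.

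**Proposition 1.** *Under Assumptions 1 to 3:*

*(a) if $0<\eta<1/(k+1)$, then $\mathcal E(\eta,0)\asymp\min\{1,(p_1+p_2)/T\}$;*

*(b) if $1/(k+1)<\eta<1/2$ and $k_1,k_2\ge2$, then $\mathcal E(\eta,0)\asymp\min\{1,p_1p_2/T\}$;*

*(c) if $1/2<\eta<1$, then $\mathcal E(\eta,0)\asymp1$.*

*The lower bounds hold at $t=T$ with $D=\mathbb I$ and any given admissible $(\Phi,\Sigma)$, even when these are known to the estimator.*

The known-parameter smoother can therefore be matched uniformly in range (a) if and only if $T/(p_1+p_2)\to\infty$. In range (b) the condition becomes $T/(p_1p_2)\to\infty$. For a $2\times2$ factor matrix, the change occurs at $\eta=1/3$.

The example for (a) is also relevant to mixed frequencies. It gives a lower bound of order $\min\{1,p_2/T\}$ at every date where a given block of columns is missing, under one prior for all these dates. The bound thus also holds for the time-averaged excess risk when that block is quarterly and the rest of the panel is monthly.

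The next result shows that the difficulty persists where the known-parameter smoother is accurate. By (4) below, that smoother has risk $O(1/(1+m))$ whenever $M_t\succeq m\mathbb I$.

**Proposition 2.** *Under Assumptions 1 to 3, there are positive constants $c_0$ and $m_0$ such that:*

*(a) if $1/(k+1)<\eta<1/2$, $k_1,k_2\ge2$ and $0\le m\le c_0p_1p_2$, then*

$$\mathcal E(\eta,m)\asymp\min\Big\{1,\frac{p_1p_2}{(1+m)T}\Big\};$$

*(b) if $0<\eta<1$ and $m_0\le m\le\sqrt{(p_1+p_2)/T}$, then $\mathcal E(\eta,m)\asymp1$.*

At $m\asymp p_1p_2$, part (a) gives $1/T$. In this range of $\eta$, the term $\sqrt T$ in the rate of Barigozzi and Trapin thus cannot be improved. It is not attainable once $m=o(p_1p_2)$.

For example, take $k_1=k_2=2$, $\eta=0.4$ and $p_1=p_2=m=T$. The known-parameter smoother has risk $O(1/T)$. The loadings can be estimated with mean squared error $O(1/T)$ per series, by (9) below. Yet the worst-case risk of every estimator of $S_T$ stays bounded away from zero. A rate for the factors therefore cannot be obtained by combining the loading rate with the known-parameter rate.

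Part (b) gives the same failure of consistency for arbitrarily small $\eta$, provided $(p_1+p_2)/T\to\infty$.

## 5 The case of non-stationary data

With complete data, stochastic trends make the loadings super-consistent (Chen et al., 2025). Barigozzi and Trapin also apply their method to data with both trends and missing values, and support this by simulations. We treat pure random walks, replacing Assumption 1(iii) by the following.

**Assumption 4 (Common trends).** $\Phi=\mathbb I$ and $f_0=0$.

Compute (3) and its column analogue from all dates other than $t$, with the variance correction set to zero. Let

$$\widehat S_t^{LS}=\widehat\Lambda(\widehat\Lambda'W_t\widehat\Lambda)^{-1}\widehat\Lambda'W_ty_t.$$

For loading matrices with $p$ rows, write $\operatorname{dist}(\widehat X,X)=p^{-1/2}\min_O\|\widehat XO-X\|_F$, where $O$ is orthogonal.

**Proposition 3.** *Let Assumptions 1(i), 1(ii) and 2 to 4 hold, with $k_1,k_2\ge1$.*

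*(a) Let $\eta<1/(k+1)$. As $\min(p_1,p_2,T)\to\infty$, uniformly over parameters and patterns,*

$$\operatorname{dist}(\widehat R,R)=O_p\Big(\frac1{T\sqrt{p_2}}+\frac1{Tp_1}\Big),$$

*and symmetrically for $\widehat C$. If $\lambda_{\min}(M_t)/N$ is bounded away from zero, then*

$$\min\big(\sqrt{Tp_1},\sqrt{Tp_2},\sqrt{p_1p_2}\big)\,\|\widehat S_t^{LS}-S_t\|_N=O_p(1).$$

*(b) Let $1/(k+1)<\eta<1$. There are a constant $c>0$, a pattern, and two parameter values with $M_s\succeq cN\mathbb I$ at every date, such that every estimator satisfies*

$$\max_{i=0,1}\ \mathbb P_{\theta_i}\big(\|\widehat S_T-S_T\|_N\ge c\big)\ge c.$$

Below the threshold, the complete-data rate for the stationary model survives both trends and missing values at such dates. Above it, no estimator is uniformly consistent, although the known-parameter smoother has risk $O(1/N)$. The reason is that a scale error of order $T^{-1/2}$ now multiplies a factor of order $T^{1/2}$.

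## 6 Conclusions

In the Gaussian DMFM with independent idiosyncratic components, missing data change the worst-case cost of estimating the parameters. It is proportional to $p_1+p_2$ below the missing fraction $1/(k+1)$. When $k_1,k_2\ge2$, it is proportional to $p_1p_2$ between that fraction and one half. These are statements about the least favourable pattern, not about entries deleted independently at random.

We have not settled the endpoints $\eta=1/(k+1)$ and $\eta=1/2$, or the middle range when $\min(k_1,k_2)=1<k$. In the latter case our proofs place the excess risk between the orders in Proposition 1(a) and 1(b). It also remains open whether the EM algorithm attains the upper bounds, and whether they extend to correlated idiosyncratic components.

## A Notation and standard results

The spectral norm is $\|\cdot\|$, the coordinate vectors are $\mathbf e_a$, and $\Pi_X$ is the projection on the columns of $X$. The letter $c$ denotes a positive constant that may change between occurrences.

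When a set is split into *groups*, their sizes differ by at most one. The *indicator matrix* of such a split of $p$ indices has the group indicators as columns, each scaled to squared norm $p$.

**(A1)** For an admissible $(\Phi,\Sigma)$,

$$x'\Omega x=x_1'\Gamma_0^{-1}x_1+\sum_{s\ge2}(x_s-\Phi x_{s-1})'\Sigma^{-1}(x_s-\Phi x_{s-1}),$$

and $\kappa^{-1}\mathbb I\preceq\Gamma_0\preceq\kappa(1-\rho^2)^{-1}\mathbb I$. So $\Omega$ is block tridiagonal with eigenvalues of order one. It is Lipschitz in $(\Gamma_0,\Gamma_1)$ in spectral norm, because $\Phi=\Gamma_1\Gamma_0^{-1}$ and $\Sigma=\Gamma_0-\Phi\Gamma_0\Phi'$. By (2),

$$(J^{-1})_{tt}\preceq(c\mathbb I+M_t)^{-1}.\tag{4}$$

**(A2)** If $X'X=\widehat X'\widehat X=p\mathbb I$, then $\min_O\|\widehat XO-X\|_F^2\le2\|(\mathbb I-\Pi_{\widehat X})X\|_F^2$. This is the inequality $1-\cos\phi\le\sin^2\phi$, summed over the principal angles.

**(A3)** Two centred Gaussian laws whose covariances $V_0,V_1$ have eigenvalues of order one have Kullback–Leibler divergence $\mathrm{KL}\lesssim\|V_0-V_1\|_F^2$.

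**(A4)** For any two laws,

$$\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12\max\Big\{e^{-\mathrm{KL}},\Big(\int\sqrt{d\mathbb P_0d\mathbb P_1}\Big)^2\Big\},$$

and their total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009, Section 2.4).

**(A5)** For a standard normal vector $z$, a matrix $X$ and $u>0$,

$$\mathbb P(|z'Xz-\operatorname{tr}X|>u)\le2\exp\{-c\min(u^2/\|X\|_F^2,\,u/\|X\|)\}$$

(Rudelson and Vershynin, 2013).

## B Proofs

### B.1 Proof of main results

**Proof of Propositions 1 and 2.** Proposition 1(b) is the case $m=0$ of Proposition 2(a). We prove the upper bounds and then give three examples. In all of them, $D=\mathbb I$ and $(\Phi,\Sigma)$ is any given admissible pair.

*Upper bounds.* The zero estimator shows that $\mathcal E(\eta,m)\lesssim1$. So let $\eta<1/2$, and in case $\eta<1/(k+1)$ assume $p_1+p_2\le T$. We may also assume $m\le\kappa N$, since otherwise the parameter class is empty.

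Let $S_{t|\mathcal I}$ be the known-parameter smoother on the window. Then

$$\|\widehat S_t-S_{t|T}\|_N\le\|\pi(S_t^*)-\pi(S_{t|\mathcal I})\|_N+\|\pi(S_{t|\mathcal I})-S_{t|\mathcal I}\|_N+\|S_{t|\mathcal I}-S_{t|T}\|_N.$$

The second term has mean square at most $T^{-2}\mathbb E\|f_t\|^4\lesssim T^{-2}$. The third has mean square $O(1/T)$ by Lemma 4(i).

The first term is at most $2T$. By Lemma 4(ii), we may compute its mean square as if the training and window data were independent, at a cost of $O(T^2\rho^w)=O(1/T)$. Do so, condition on the training data, and use that $\pi$ is a contraction. Let $d$ be the parameter error of Lemma 6. There are two cases.

- If $S_t^*$ is not reset, the estimated information satisfies $1+\lambda_{\min}(\widehat M_t)\gtrsim1+m$. Lemma 3, applied on the window, bounds the conditional mean square by $O(d^2/(1+m))$.
- If $S_t^*$ is reset, then $m\ge1$. Since $\Lambda'W_t\Lambda\succeq(m/\kappa)\mathbb I$, we must have $d\ge\frac12\sqrt{m/\kappa}$. The conditional mean square is $O(1)$, hence again $O(d^2/(1+m))$.

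The excess risk is therefore $O(\mathbb E[d^2]/(1+m)+1/T)$. Lemma 6 now gives all the upper bounds.

*First example: Propositions 1(a) and 2(b).* By transposition, assume $p_2\ge p_1$. Let $R$ be an indicator matrix. Split the columns into $\max(k_2,2)$ groups $\mathcal C_1,\mathcal C_2,\dots$. Choose $n$ disjoint pairs $(j_l,j_l')$ in $\mathcal C_2$, and put $v_l=(\mathbf e_{j_l}-\mathbf e_{j_l'})/\sqrt2$.

For $2\le b\le k_2$, column $b$ of $C$ is the scaled indicator of $\mathcal C_b$. The first column is

$$\alpha\mathbf 1_{\mathcal C_1}+\beta p_1^{-1/2}\sum_{l=1}^n\xi_lv_l,\qquad\text{where }\alpha^2|\mathcal C_1|+n\beta^2/p_1=p_2.$$

Here $0<\beta\le1$, and the $\xi_l$ are independent uniform signs. Each such $C$ is admissible, and $\alpha^2|\mathcal C_1|\ge p_2/2$.

The columns in $\mathcal C_1$ are missing on a set of dates containing $t$, and everything else is observed. Taking this set to be $\{T\}$ satisfies Assumption 3. At complete dates $M_s=N\mathbb I$, and at the others

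$$M_s=\operatorname{diag}(n\beta^2,N,\dots,N)\otimes\mathbb I_{k_1}.$$

In particular, $J$ does not depend on $\xi$.

Let $g_s$ be the first column of $F_s$. The data include the orthonormal coordinates

$$x_{sl}=p_1^{-1/2}R'Y_sv_l=\beta\xi_lg_s+z_{sl},$$

where the $z_{sl}$ are independent standard normal vectors. Given $f$ and $\xi$, the remaining orthogonal coordinates are independent of these. Their law involves neither $\xi$ nor $g_t$.

On the columns $\mathcal C_1$, we have $S_t=\alpha Rg_t\mathbf 1'$ and $S_{t|T}=\alpha Rg_{t|T}\mathbf 1'$. For any vector $g$,

$$\|\alpha Rg\mathbf 1'\|_N^2\ge\|g\|^2/2.\tag{5}$$

For Proposition 1(a), take $\beta^2=1/T$ and $n=\min(T,\lfloor|\mathcal C_2|/2\rfloor)$. Let $\mathsf B_s$ be the leading $k_1\times k_1$ block of $(J^{-1})_{ts}$. By (2),

$$g_{t|T}=g^0+\beta\sum_l\xi_lh_l,\qquad h_l=\sum_s\mathsf B_sx_{sl},$$

where $g^0$ and the $h_l$ are functions of the data alone.

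Given $(\mathcal Y,f)$, the signs are independent with means $\tanh\zeta_l$, where $\zeta_l=\beta\sum_sg_s'x_{sl}$. By (5), the excess risk of any estimator, averaged over $\xi$, is at least

$$\frac12\mathbb E\operatorname{tr}\operatorname{Var}(g_{t|T}\mid\mathcal Y,f)=\frac{\beta^2}2\sum_l\mathbb E\frac{\|h_l\|^2}{\cosh^2\zeta_l}.$$

A diagonal block of $J^{-1}$ dominates the inverse of the same block of $J$. Since $n\beta^2\le1$, this gives $\mathsf B_t\succeq c\mathbb I$. Conditionally on everything but $z_{tl}$, the vector $h_l$ is Gaussian with covariance $\mathsf B_t^2$. So $\mathbb P(\|h_l\|\ge c)\ge3/4$ for a small $c$.

Also $\mathbb E\zeta_l^2\lesssim1$, so $|\zeta_l|$ is below a constant with probability at least $3/4$. Each expectation in the sum is therefore bounded below. The lower bound has order $n/T\asymp\min\{1,p_2/T\}$.

For Proposition 2(b), take $t=T$, $n=\lfloor|\mathcal C_2|/2\rfloor$ and $\beta^2=m/n$. Then $\beta\le1$, $M_T\succeq m\mathbb I$ and $T\beta^4\lesssim1/n$.

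Write $g_T=\sigma\bar g$, where $\sigma$ is the sign of the first coordinate. Reveal the whole factor path except $\sigma$. For a large constant $c_1$, the revealed event

$$\|f_{T-1}\|+\|f_T\|\le c_1,\qquad\|\bar g\|\ge1/c_1,\qquad\sum_s\|f_s\|^2\le c_1T$$

has probability at least $1/2$. On it, the Gaussian transition density gives both values of $\sigma$ a conditional probability bounded away from zero.

Given $\sigma$, the blocks $(x_{sl})_{s\le T}$ are i.i.d. over $l$. Relative to the standard normal law, each has density proportional to

$$\cosh(a+\sigma b)=\cosh a\,\cosh b\,(1+\sigma\tanh a\tanh b),$$

where $a=\beta\sum_{s<T}g_s'x_{sl}$ and $b=\beta\bar g'x_{Tl}$. The normalizing constant does not depend on $\sigma$.

Put $\tau_a=\beta^2\sum_{s<T}\|g_s\|^2$ and $\tau_b=\beta^2\|\bar g\|^2$. Under the average of the two laws, $a$ and $b$ are independent and $\mathbb Ea^2=\tau_a+\tau_a^2$. Hence $\mathbb E\tanh^2a\le\min(1,\tau_a+\tau_a^2)\le2\tau_a$, and likewise for $b$. The Hellinger affinity of one block is thus

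$$\mathbb E\sqrt{1-\tanh^2a\tanh^2b}\ge1-4\tau_a\tau_b\ge1-O(1/n).$$

The affinity of the $n$ blocks is bounded away from zero. By (A4) and (5), every estimator has average risk $\mathbb E\|\widehat S_T-S_T\|_N^2\gtrsim1$. The known-parameter risk is at most $r/m$ by (4). Subtracting it proves the claim for large $m_0$.

*Second example: Proposition 2(a).* By transposition, assume $k_1=k$. Let $0\le\delta\le1$ and $0<\epsilon\le1$.

Split the rows into groups $0,\dots,k$. Let $R_\delta^\circ$ have rows $\mathbf e_a'$ in group $a\ge1$, and $(1+\delta)\mathbf 1'$ in group $0$. Split the columns into groups $0,\dots,k_2$. Let $C^\circ$ have rows $\mathbf e_b'$ in group $b\ge1$, and $v'=(\mathbf e_1+\epsilon\mathbf e_2)'$ in group $0$. Normalize by

$$\Upsilon_\delta=(R_\delta^{\circ\prime}R_\delta^\circ/p_1)^{-1/2},\quad\Upsilon=(C^{\circ\prime}C^\circ/p_2)^{-1/2},\quad R_\delta=R_\delta^\circ\Upsilon_\delta,\quad C=C^\circ\Upsilon.$$

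The normalizers have norm at most $\sqrt{2(k+1)}$ and bounded inverses, and $\Upsilon_\delta$ is Lipschitz in $\delta$. The loadings are admissible. We compare $\Lambda_0=C\otimes R_0$ with $\Lambda_1=C\otimes R_\delta$.

Divide the dates before $T$ into $k+1$ groups of consecutive dates, called spells. In spell $a$, only row group $a$ is missing. The distinct rows of $R_\delta^\circ$ in the other groups form a $k\times k$ matrix $X_{a\delta}$ with bounded inverse. So in this spell $W_s\Lambda_1=W_s\Lambda_0Z_s$, where

$$Z_s=\mathbb I_{k_2}\otimes\big[(X_{a0}\Upsilon_0)^{-1}X_{a\delta}\Upsilon_\delta\big],\qquad\|Z_s-\mathbb I\|\lesssim\delta.\tag{6}$$

At date $T$, observe only block $(0,0)$ and the blocks $(a,b)\ne(1,2)$ with $a,b\ge1$. Put $G=\Upsilon_\delta F_T\Upsilon$. Under $\Lambda_1$, the common component equals $(1+\delta)\mathbf 1'Gv$ on block $(0,0)$, and $G_{ab}$ on each block with $a,b\ge1$. Define

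$$\bar G=G+\frac\delta\epsilon(\mathbf 1'Gv)\,\mathbf e_1\mathbf e_2'.$$

This matrix differs from $G$ only in entry $(1,2)$, and $\mathbf 1'\bar Gv=(1+\delta)\mathbf 1'Gv$. Let $Z_T$ represent the linear map $F_T\mapsto\Upsilon_0^{-1}\bar G\Upsilon^{-1}$. Then

$$W_T\Lambda_1=W_T\Lambda_0Z_T,\qquad\|Z_T-\mathbb I\|\lesssim\delta/\epsilon.$$

Block $(1,2)$ contains a fixed share of the series, and there

$$G_{12}-\bar G_{12}=-\frac{\delta}{\epsilon(1+\delta)}\mathbf 1'\bar Gv.$$

Hence $\|\Lambda_1Z_T^{-1}-\Lambda_0\|_N\gtrsim\delta/\epsilon$.

Next, $\epsilon G_{12}$ is a linear combination of the observed block values with bounded coefficients. Under both parameter values, therefore, $M_T\succeq c_0N\epsilon^2\mathbb I$ for a constant $c_0$. Choose

$$\delta=\frac{c_2}{\sqrt T},\qquad\epsilon^2=\max\Big\{\frac1T,\frac{\max(m,m_1)}{c_0N}\Big\}.$$

Here $c_2$ is small enough that $\|Z_s-\mathbb I\|\le1/2$ for all $s$ whenever $\epsilon^2\ge1/T$, and $m_1$ is the constant of Lemma 2. Then $\epsilon\le1$ and $M_T\succeq\max(m,m_1)\mathbb I$.

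By (A1) and (A3), the divergence between the laws of $(f_s)$ and $(Z_sf_s)$ is $O(T\delta^2+\delta^2/\epsilon^2)=O(1)$. The constants in these bounds do not depend on $m_1$. Lemma 2 applies with $\tau=\delta/\epsilon$, and gives an excess risk of order at least

$$\delta^2/\epsilon^2\asymp\min\{1,N/((1+m)T)\}.$$

Each series is missing on at most $T/(k+1)+2\le\eta T$ dates, as required.

*Third example: Proposition 1(c).* Let $R_0$ and $C$ be indicator matrices. Split each row group into an early half and a late half. Observe the early rows only for $s\le T/2$, and the late rows only for $s>T/2$. Obtain $R_1$ by changing the sign of the late rows.

Take $Z_s=\mathbb I$ for $s\le T/2$, and $Z_s=-\mathbb I$ afterwards. The laws of $(f_s)$ and $(Z_sf_s)$ differ in a single transition, where $\Phi$ becomes $-\Phi$. Their divergence is $2\mathbb E\|\Sigma^{-1/2}\Phi f_1\|^2\lesssim1$.

Moreover $M_T\succeq cN\mathbb I$, and $\Lambda_1Z_T^{-1}-\Lambda_0$ equals $-2\Lambda_0$ on the early rows. Lemma 2 applies with $\tau=1$. ∎

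**Proof of Proposition 3.**

*Part (a).* We first bound the quantity $\psi$ of Lemma 5 from below. For $0=s_0<s_1<\dots<s_r\le T$, differencing the columns shows that $\det[f_{s_1},\dots,f_{s_r}]^2$ is distributed as

$$\det\Sigma\cdot\det(\mathsf Z)^2\prod_{a=1}^r(s_a-s_{a-1}),$$

where $\mathsf Z$ is an $r\times r$ standard normal matrix. The fraction of tuples with some gap below $xT$ is $O(x)$. So the expected fraction with squared determinant below $\epsilon T^r$ tends to zero as $\epsilon\to0$, uniformly in $T$.

Any set $\mathcal A$ of at least $\gamma T/2$ dates contains a fixed positive fraction of all tuples. Take $\epsilon$ small. By Markov's inequality, with probability as close to one as we wish, at least half of the tuples in *every* such $\mathcal A$ have squared determinant at least $\epsilon T^r$. The Cauchy–Binet formula then gives

$$\det\sum_{s\in\mathcal A}f_sf_s'\gtrsim\epsilon T^{2r}.$$

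The largest eigenvalue of this matrix is at most $\sum_{s\le T}\|f_s\|^2=O_p(T^2)$. It follows that $T/\psi=O_p(1)$.

Now apply Lemma 5 with $\max_s\mathbb E\|f_s\|^2\lesssim T$ and $\|b\|^2\lesssim p_1$. This gives the loading rates. After a rotation, which leaves $\widehat S_t^{LS}$ unchanged,

$$\|\widehat\Lambda-\Lambda\|_N=O_p\big(T^{-1}(p_1^{-1/2}+p_2^{-1/2})\big).$$

So $\lambda_{\min}(\widehat\Lambda'W_t\widehat\Lambda)/N$ is bounded away from zero with probability tending to one. The regression estimate of $f_t$ has error

$$(\widehat\Lambda'W_t\widehat\Lambda)^{-1}\widehat\Lambda'W_t\{e_t-(\widehat\Lambda-\Lambda)f_t\}.$$

The first part is $O_p(N^{-1/2})$, since $e_t$ is independent of $\widehat\Lambda$. The second is $O_p(\sqrt T\,\|\widehat\Lambda-\Lambda\|_N)$, and so is $\|(\widehat\Lambda-\Lambda)f_t\|_N$. This proves (a).

*Part (b).* Assume $k_1=k$. Use $R_0$ and $R_\delta$ from the second example, with $\delta=c_2/\sqrt T$, and let $C$ be an indicator matrix. Let the $k+1$ spells cover all $T$ dates, with row group $0$ missing in the last one. Then $M_s\succeq cN\mathbb I$ and (6) hold at every date.

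Put $\bar f_s=f_s$ under $\theta_0$, and $\bar f_s=Z_sf_s$ under $\theta_1$. Reveal $\bar f$ to the estimator. The law of the data given $\bar f$ is the same in both cases. Under $\theta_1$, the transition law of $\bar f$ is

$$\mathcal N(Z_sZ_{s-1}^{-1}\bar f_{s-1},\,Z_s\Sigma Z_s').$$

The change in covariance contributes $O(\delta^2)$ to the divergence at each date. The mean differs only at the $k$ changes of spell, and each contributes $O(\delta^2T)$. The total divergence is $O(1)$.

The target $S_T$ is $\Lambda_0\bar f_T$ under $\theta_0$, and $\Lambda_1Z_T^{-1}\bar f_T$ under $\theta_1$. The difference of the two matrices is $C\otimes[(R_\delta^\circ-R_0^\circ)\Upsilon_0]$, whose $\|\cdot\|_N$ norm has order $\delta$. The mean squared difference of the two targets under $\theta_0$ thus has order $\delta^2T\asymp1$. Lemma 1 completes the proof. ∎

### B.2 Auxiliary lemmata

#### B.2.1 Results on lower bounds

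**Lemma 1.** *Let $\mathbb P_0$ be a centred Gaussian law and $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le a$. Let $\ell_0,\ell_1$ be linear maps of the observation, each of rank at most $r$. There is $c=c(a,r)>0$ such that every estimator $\widehat\ell$ satisfies*

$$\max_{i=0,1}\mathbb P_i\big(\|\widehat\ell-\ell_i\|^2\ge c\,\mathbb E_0\|\ell_1-\ell_0\|^2\big)\ge c.$$

*Proof.* By (A4), the measure $\min(\mathbb P_0,\mathbb P_1)$ has mass at least $\alpha=e^{-a}/2$. Under $\mathbb P_0$, the leading principal component of $\ell_1-\ell_0$ has variance $\sigma^2\ge\mathbb E_0\|\ell_1-\ell_0\|^2/(2r)$. We may assume $\sigma>0$.

The Gaussian density bound gives $\mathbb P_0(\|\ell_1-\ell_0\|\le\alpha\sigma/2)\le\alpha/2$. The complementary event therefore has mass at least $\alpha/2$ under $\min(\mathbb P_0,\mathbb P_1)$. On it, one of the two errors is at least $\alpha\sigma/4$. ∎

**Lemma 2.** *Let $\theta_0,\theta_1$ satisfy Assumptions 1 and 2, with $D=\mathbb I$ and a common $(\Phi,\Sigma)$. Suppose that $W_s\Lambda_1=W_s\Lambda_0Z_s$ and $\|Z_s\|,\|Z_s^{-1}\|\le2$ for all $s$. Put $Z=\operatorname{diag}(Z_s)$ and $\Delta=\Lambda_1Z_T^{-1}-\Lambda_0$. Suppose also that, for some $a\ge1$ and $\tau>0$,*

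$$\mathrm{KL}(\operatorname{law}f,\operatorname{law}Zf)\le a,\qquad\|Z-\mathbb I\|\le a\tau,\qquad\|\Delta\|_N\ge\tau/a.$$

*There are constants $m_1,c>0$, depending also on $a$, with the following property. If $\Lambda_0'W_T\Lambda_0\succeq m_1\mathbb I$, every estimator of $S_T$ has excess risk at least $c\tau^2$ at $\theta_0$ or at $\theta_1$.*

*Proof.* Under $\theta_1$, the data follow the model with loadings $\Lambda_0$ and state $Zf$. So the divergence between the two laws of the data is at most $a$. This state has precision $\Omega_1=(Z^{-1})'\Omega Z^{-1}$, whose eigenvalues have order one. Also $\|\Omega_1-\Omega\|\lesssim\tau$.

Let $(\mu^0,J_0)$ and $(\mu^1,J_1)$ be given by (2) with loadings $\Lambda_0$ and precisions $\Omega$ and $\Omega_1$. The two known-parameter smoothers are $\ell_0=\Lambda_0\mu_T^0$ and $\ell_1=\Lambda_1Z_T^{-1}\mu_T^1$. Thus

$$\ell_1-\ell_0=\Delta\mu_T^0+\Lambda_1Z_T^{-1}(\mu_T^1-\mu_T^0),\qquad\mu^1-\mu^0=J_1^{-1}(\Omega-\Omega_1)\mu^0.$$

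Under $\theta_0$, the covariance of $\mu^0$ is bounded. That of $\mu^1-\mu^0$ is then at most a constant times $\tau^2J_1^{-2}$, hence a constant times $\tau^2J_1^{-1}$. As in (4), this gives $\mathbb E_0\|\mu_T^1-\mu_T^0\|^2\lesssim\tau^2/m_1$.

For large $m_1$ we also have $\operatorname{Var}_0(\mu_T^0)=\Gamma_0-(J_0^{-1})_{TT}\succeq\mathbb I/(2\kappa)$. The term $\Delta\mu_T^0$ then dominates, and $\mathbb E_0\|\ell_1-\ell_0\|_N^2\gtrsim\tau^2$. Apply Lemma 1. ∎

#### B.2.2 Results on the Kalman smoother

**Lemma 3.** *Let Assumptions 1 and 2 hold, with any non-random pattern. Compute $\widehat\mu,\widehat J,\widehat M_t$ by (2) from non-random values such that $\widehat\Lambda'\widehat\Lambda=N\mathbb I$, the pair $(\widehat\Phi,\widehat\Sigma)$ is admissible, and $\widehat D$ is diagonal with entries in $[\kappa^{-3},\kappa^3]$. Put*

$$d=\|\widehat\Lambda-\Lambda\|+\|\widehat D-D\|+\|\widehat\Omega-\Omega\|.\tag{7}$$

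*Then*

$$\mathbb E\|\widehat\Lambda\widehat\mu_t-\Lambda\mu_t\|_N^2\lesssim\frac{d^2}{1+\lambda_{\min}(\widehat M_t)}+\frac{d^2}N.$$

*Proof.* Let $\mathsf W=\operatorname{diag}(W_s)$ and $\varepsilon=\mathsf W(y-\mathsf L\mu)=\mathbb E[\mathsf We\mid\mathcal Y]$. As conditional means, $\varepsilon$ and $\mu$ have covariances of bounded norm. Since $\Omega\mu=\mathsf L'\mathsf V\varepsilon$,

$$\widehat J(\widehat\mu-\mu)=\widehat{\mathsf L}'\mathsf W\big[(\widehat{\mathsf V}-\mathsf V)\varepsilon-\widehat{\mathsf V}(\widehat{\mathsf L}-\mathsf L)\mu\big]+(\widehat{\mathsf L}-\mathsf L)'\mathsf V\varepsilon+(\Omega-\widehat\Omega)\mu.$$

The bracket and the last two terms are centred, with covariances of norm $O(d^2)$. So the covariance of the right side is at most a constant times $d^2(\widehat{\mathsf L}'\mathsf W\widehat{\mathsf L}+\mathbb I)$, hence a constant times $d^2\widehat J$.

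It follows that $\operatorname{Var}(\widehat\mu-\mu)$ is at most a constant times $d^2\widehat J^{-1}$. Now use (4) for $\widehat J$, together with $\mathbb E\|(\widehat\Lambda-\Lambda)\mu_t\|_N^2\lesssim d^2/N$. ∎

**Lemma 4.** *Under Assumptions 1 and 2, for any non-random pattern:*

*(i) $\mathbb E\|S_{t|T}-S_{t|\mathcal I}\|_N^2\lesssim1/w$;*

*(ii) the joint law of the training and window data is within $O(\rho^w)$, in total variation, of the product of its marginals.*

*Proof.* (i) Let $J_{\mathcal I}$ be $J$ with $M_s$ set to zero outside $\mathcal I$. By orthogonality of conditional means, the left side equals $\operatorname{tr}(J_{\mathcal I}^{-1}-J^{-1})_{tt}$.

Take a unit vector $a$ supported on date $t$, and put $x=J_{\mathcal I}^{-1}a$, so that $\|x\|\lesssim1$. For $0\le v\le w$, write $x=x^v+z$, where $x^v$ keeps the dates with $|s-t|\le v$. Then

$$a'J^{-1}a\ge2a'x^v-x^{v\prime}Jx^v=2a'x^v-x^{v\prime}J_{\mathcal I}x^v=a'J_{\mathcal I}^{-1}a-z'J_{\mathcal I}z.$$

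Since $z'J_{\mathcal I}x=z'a=0$ and $\Omega$ is block tridiagonal,

$$z'J_{\mathcal I}z=-z'\Omega x^v\lesssim\sum_{|s-t|\in\{v,v+1\}}\|x_s\|^2.$$

Averaging over $v$ proves (i).

(ii) The factor paths on the earlier training dates, on $\mathcal I$, and on the later training dates form a Markov chain. The mutual information between the middle block and the other two is therefore at most twice that between $f_0$ and $f_{w+1}$. That bound equals

$$-\log\det\big(\mathbb I-\Gamma_0^{-1}\Phi^{w+1}\Gamma_0(\Phi^{w+1})'\big)\lesssim\rho^{2w}.$$

The idiosyncratic components are independent across dates, so the same bound holds for the data. Apply (A4). ∎

#### B.2.3 Results on the parameter estimators

**Lemma 5.** *Let Assumptions 1(i) and 2 hold, and let $|\mathcal T_{\mathcal Kj}|\ge\gamma T/2$ for all $\mathcal K,j$. Put $b_i=\nu_{i\cdot}-\widetilde\nu_{i\cdot}$ and*

$$\psi=\min_{\mathcal K,j}\lambda_{\min}\Big(|\mathcal T_{\mathcal Kj}|^{-1}\sum_{s\in\mathcal T_{\mathcal Kj}}f_sf_s'\Big).$$

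*Then the estimator (3) satisfies*

$$\mathbb E\big[\psi^2\operatorname{dist}(\widehat R,R)^2\big]\lesssim\frac{1+\max_s\mathbb E\|f_s\|^2}{Tp_2}+\frac{\mathbb E\|b\|^2}{p_1^3}.$$

*Proof.* Write

$$\widehat\Theta_{\mathcal K}=R_{\mathcal K}\Psi_{\mathcal K}R_{\mathcal K}'+\Xi_{\mathcal K}+\operatorname{diag}(b_i)_{i\in\mathcal K}.$$

Here $\Psi_{\mathcal K}$ is the weighted average of $F_sC_{j\cdot}'C_{j\cdot}F_s'$. Since $p_2^{-1}\sum_j\|C_{j\cdot}\|^2=k_2$, we have $\Psi_{\mathcal K}\succeq\psi\mathbb I$.

The matrix $\Xi_{\mathcal K}$ collects the cross products and the centred idiosyncratic squares. Given the factors, its summands are centred and independent over $(s,j)$. Their weights sum to one and are at most $2/(\gamma Tp_2)$. Hence

$$\mathbb E\|\Xi_{\mathcal K}\|_F^2\lesssim\frac{1+\max_s\mathbb E\|f_s\|^2}{Tp_2}.\tag{8}$$

The criterion is invariant under rotations. Rotate $\widehat R$ so that $x=\|\widehat R-R\|_F$ is minimal. We compare the three parts of the criterion at $\widehat R$ and at $R$.

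The first part vanishes at $R$. At $\widehat R$, the Cauchy–Binet formula and (A2) bound it below by

$$\psi\sum_{a=1}^{k_1}\sum_{\mathcal K}\det[R_{\mathcal K}\mathbf e_a,\widehat R_{\mathcal K}]^2=\psi p_1^{k_1}\|(\mathbb I-\Pi_{\widehat R})R\|_F^2\ge\tfrac12\psi p_1^{k_1}x^2.$$

For the second part, note that cofactors are bounded and Lipschitz in the rows involved. Also $\sum_{\mathcal K}\|\widehat R_{\mathcal K}-R_{\mathcal K}\|_F^2\le p_1^{k_1}x^2$. By Cauchy–Schwarz, this part changes by at most a constant times

$$p_1^{k_1/2}\,x\,\Big(\sum_{\mathcal K}\|\Xi_{\mathcal K}\|_F^2\Big)^{1/2}.$$

For an admissible $X$, the third part equals

$$\sum_{|\mathcal J|=k_1}\det(X_{\mathcal J})^2\sum_{i\notin\mathcal J}b_i=p_1^{k_1}\sum_ib_i-\sum_{|\mathcal J|=k_1}\det(X_{\mathcal J})^2\sum_{i\in\mathcal J}b_i,$$

again by Cauchy–Binet. The first term on the right does not depend on $X$. By Cauchy–Schwarz, the second changes by $O(p_1^{k_1-1}x\|b\|)$.

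Since $\widehat R$ minimizes the criterion, these bounds give

$$\frac{\psi^2x^2}{p_1}\lesssim p_1^{-k_1-1}\sum_{\mathcal K}\|\Xi_{\mathcal K}\|_F^2+\frac{\|b\|^2}{p_1^3}.$$

Take expectations and use (8). ∎

**Lemma 6.** *Let Assumptions 1 to 3 hold. After an orthogonal change of the estimated state coordinates, which leaves $S_t^*$ unchanged, the error $d$ in (7) satisfies:*

*(i) $\mathbb Ed^2\lesssim N/T$, if $1/(k+1)\le\eta<1/2$;*

*(ii) $\mathbb Ed^2\lesssim(p_1+p_2)/T$, if $\eta<1/(k+1)$ and $p_1+p_2\le T$.*

*Proof. Initial estimators.* Covariances between entries of $y_s$ and $y_{s'}$ are $O(\rho^{|s-s'|})$. By Isserlis' formula, every entry of the unbiased estimator $\widehat G_h$ has variance $O(1/T)$. Put $X=\widetilde L_0-L_0$. Comparing the initial criterion at its minimizer and at the truth gives

$$\mathbb E\|\operatorname{off}X\|_F^2+\mathbb E\|\widetilde L_1-L_1\|_F^2\lesssim N^2/T.$$

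The diagonal is controlled by an incoherence argument, as in Zhang et al. (2022). We have $X=\Pi_\Lambda X+(\mathbb I-\Pi_\Lambda)X\Pi_{\widetilde\Lambda}$, and the rows of both projections have norm at most $\kappa^2/\sqrt N$. Therefore

$$\|X-\operatorname{off}X\|_F\le2\kappa^2N^{-1/2}\|X\|_F.$$

For large $N$, it follows that $\mathbb E\|X\|_F^2\lesssim N^2/T$ and $\mathbb E\|X-\operatorname{off}X\|_F^2\lesssim N/T$. Moreover,

$$\|X\|_F\ge\|(\mathbb I-\Pi_{\widetilde\Lambda})L_0\|_F\ge\kappa^{-1}\sqrt N\,\|(\mathbb I-\Pi_{\widetilde\Lambda})\Lambda\|_F.$$

By (A2),

$$\mathbb E\operatorname{dist}(\widetilde\Lambda,\Lambda)^2\lesssim1/T.\tag{9}$$

*Variances.* The bound on the diagonal gives $\mathbb E\sum_{ij}(\widetilde\nu_{ij}-\nu_{ij})^2\lesssim N/T$. By Jensen's inequality, the row averages, the column averages and the overall average have total mean squared errors $O(p_1/T)$, $O(p_2/T)$ and $O(1/T)$, respectively. Separability means that $\nu_{ij}=\nu_{i\cdot}\nu_{\cdot j}/\nu_{\cdot\cdot}$. Hence $\mathbb E\|\widehat D-D\|^2\lesssim(p_1+p_2)/T$.

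*Loadings.* In case (i), (9) gives $\mathbb E\|\widehat\Lambda-\Lambda\|_F^2\lesssim N/T$ after rotation.

In case (ii), consider the matrices that define $\psi$. Each entry is a quadratic form in a standard normal vector, with spectral norm and squared Frobenius norm $O(1/T)$. There are at most $T^{k+2}$ such matrices, and each has mean $\Gamma_0$. By (A5),

$$\mathbb P\big(\psi<1/(2\kappa)\big)\lesssim T^{k+2}e^{-cT}.$$

Since $\operatorname{dist}$ is bounded and $\mathbb E\|b\|^2\lesssim p_1/T$, Lemma 5 yields

$$\mathbb E\operatorname{dist}(\widehat R,R)^2\lesssim\frac1{Tp_2}+\frac1{Tp_1^2}.$$

The same argument applies to $\widehat C$. After rotation,

$$\mathbb E\|\widehat\Lambda-\Lambda\|_F^2\lesssim N\,\mathbb E\big[\operatorname{dist}(\widehat R,R)^2+\operatorname{dist}(\widehat C,C)^2\big]\lesssim\frac{p_1+p_2}T.$$

*Dynamics.* The set of admissible pairs is invariant under rotations. So we may compare $(\widehat\Phi,\widehat\Sigma)$ with the true pair in the rotated coordinates. This gives

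$$N^2\sum_{h=0,1}\|\widehat\Gamma_h-\Gamma_h\|_F^2\le4\sum_{h=0,1}\|\widehat\Lambda\Gamma_h\widehat\Lambda'-\widetilde L_h\|_F^2\lesssim N\|\widehat\Lambda-\Lambda\|_F^2+\sum_{h=0,1}\|\widetilde L_h-L_h\|_F^2.$$

In both cases the right side has mean $O(N^2/T)$. By (A1), $\mathbb E\|\widehat\Omega-\Omega\|^2\lesssim1/T$. Adding the three bounds proves the lemma. ∎
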